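# Kernel-Based Reinforcement Learning with Cells Larger Than One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based reinforcement learning (RL) on representative states counts transitions between Voronoi cells and smooths the counts by a Gaussian kernel. Its known error bounds are vacuous unless the cells are smaller than the distance traveled in one step. We ask what happens when they are larger, and what the kernel contributes. Consider deterministic Lipschitz problems on an $m$-dimensional torus, with step $\delta$, horizon $H=1/\delta$, cover radius $d\gg\delta$, and bandwidth $\sigma$. We prove that the worst-case error of the value function in the large-sample limit is $\Theta(\min\{1,\ d/\sigma+\sigma/\sqrt\delta\})$. The first term arises because the planner exploits the shapes of the cells. Therefore, a bandwidth proportional to $d$ requires $\Omega(H^m)$ representative states, while the best bandwidth requires $\Theta(H^{m/2})$. Without the kernel, the error is constant even on a typical cover tree. Finally, we show that a wide kernel and a rescaling of the counts make the number of states independent of the horizon.

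## Introduction

Many control problems are obtained by observing a physical system at a high rate. One action then changes the state only a little. Kveton and Theocharous (2012) solve such problems on $k$ representative states, which are selected by a cover tree. They count transitions between the cells of these states and apply a Gaussian kernel, whose bandwidth is a fraction of the cover radius. The cells are coarse. In the mountain car problem, one push of the throttle changes the velocity by $1/140$ of its range (Sutton and Barto 1998), while 1024 representative states give about 32 cells per axis. So the rounding error of a transition can exceed the effect of the action.

In this paper, we ask how large the cells may be in comparison to one step, and whether the kernel changes the answer. We show that the worst-case error has the order of

$$\min\left\{1,\ \frac d\sigma+\frac{\sigma}{\sqrt\delta}\right\}.\tag{1}$$

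The second term is the noise that the kernel accumulates over $1/\delta$ steps. The first term is less obvious. An irregular cell misreports the velocity of each action by a constant amount, however small the cell is. For a fixed action, these errors cancel between neighboring cells. But the planner can choose a different action in each cell and collect only the favorable errors. The kernel prevents this, because it makes the planner commit to an action before the cell is drawn. What remains is the ratio $d/\sigma$.

Our analysis has three restrictions. First, the state space is a torus, so there are no boundary effects. Second, the dynamics are deterministic. Finally, we let the sample size go to infinity, and so study the error that more data cannot remove.

## Slow Markov decision processes

Fix $m\ge2$. We identify functions and sets on the torus $\mathbb R^m/\mathbb Z^m$ with periodic ones on $\mathbb R^m$. The symbols $C$ and $c$ denote positive constants that depend only on $m$ and may change between lines. The same holds for the constants in $O(\cdot)$.

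A *problem with step $\delta$* has finitely many actions $a$. Action $a$ moves the state $x$ to

$$F_a(x)=x+\delta f_a(x)$$

and earns $\delta r_a(x)$. The discount factor is $1-\delta$. We assume that $|f_a|\le1$, $f_a$ is $\frac12$-Lipschitz, $0\le r_a\le1$, and $r_a$ is 1-Lipschitz. The optimal value function $V^*_\delta$ takes values in $[0,1]$. The states at which action $a$ is sampled have a density $p_a$, where $\log p_a$ is 1-Lipschitz.

A *$d$-net* is a periodic set $\mathcal Z$ whose points are at least $d/4$ apart, such that every state is within $d$ of $\mathcal Z$. It has $k=\Theta(d^{-m})$ points on the torus. This is what a cover tree (Beygelzimer, Kakade, and Langford 2006) guarantees on a dense sample, even if one level is padded with nodes from the next. We write $\xi(x)$ for the point of $\mathcal Z$ closest to $x$, $\mathcal C_z$ for the cell of $z$, and $|\mathcal C_z|$ for its volume. Throughout,

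$$d\le c_0,\qquad \delta\le c_0d,\qquad 0\le\sigma\le1,$$

where $c_0>0$ is a sufficiently small constant that depends only on $m$.

## Related work

Kernel-based RL is due to Ormoneit and Sen (2002). Kveton and Theocharous (2012) and Barreto, Precup, and Pineau (2016) bound the error of restricting it to representative states. Related bounds are known for state aggregation (Tsitsiklis and Van Roy 1996; Li and Bertsekas 2025) and quantized models (Saldi, Yüksel, and Linder 2017; Kara, Saldi, and Yüksel 2023). These analyses multiply the error of one backup by the horizon. In our setting, this argument gives $O((d+\sigma)/\delta)$, which says nothing when $d\ge\delta$. Van Roy (2006) shows that the horizon factor can occur in aggregation, and removes it from the performance loss by weighting states according to the invariant distribution of the resulting policy. Our sampling densities are fixed in advance.

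For a single action, the count model is essentially the upwind finite volume scheme. This scheme converges on irregular meshes, although it is not locally consistent (Merlet and Vovelle 2007; Delarue and Lagoutière 2011). We show that convergence is lost when a maximum over actions is added, and that a kernel restores it. Locally consistent Markov chains (Kushner and Dupuis 2001) and models of relative transitions (Jong and Stone 2007) address small steps by working with displacement vectors. We do not improve on those methods. Our results concern models that use only distances and counts.

Our proofs borrow several tools. The comparison of a Markov chain to a true trajectory follows Delarue and Lagoutière (2011). The combination of an entropy inequality and an eigenvalue bound comes from hydrodynamic limits (Guo, Papanicolaou, and Varadhan 1988; Kipnis and Landim 1999). We also use the decay argument of Nash (1958) and potential-based rewards (Ng, Harada, and Russell 1999).

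## Kernel-based RL on coarse representative states

### Algorithm

Let $K$ be the density of $N(0,\sigma^2I)$. As the sample grows, the model of Kveton and Theocharous (2012, Equation 7) converges to

$$\hat\lambda^a_{\bar zz}\propto K(\bar z-z)\int_{\mathcal C_{\bar z}}p_a,\qquad \hat r^a_z=\mathbb E\,r_a(Y),\qquad \hat p^a_{zz'}=\mathbb P(F_a(Y)\in\mathcal C_{z'}),$$

where $Y$ is drawn from $p_a$ conditioned on $\mathcal C_z$, and $\sum_{\bar z}\hat\lambda^a_{\bar zz}=1$. Sums over destination states include all periodic copies. When $\sigma=0$, $\hat\lambda^a$ is the identity. The algorithm outputs the solution of

$$\tilde V(z)=\max_a\sum_{\bar z}\hat\lambda^a_{\bar zz}\Big[\delta\hat r^a_{\bar z}+(1-\delta)\sum_{z'}\hat p^a_{\bar zz'}\tilde V(z')\Big].\tag{2}$$

We denote by $\mathrm{Err}(d,\sigma,\delta)$ the supremum of $\max_{z\in\mathcal Z}|\tilde V(z)-V^*_\delta(z)|$ over all problems with step $\delta$, sampling densities, and $d$-nets.

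Most counted transitions stay in their cell. Let $\mathcal B$ be the set of states within $\delta$ of a cell boundary. The cell $\mathcal C_z$ is convex and contains the ball of radius $d/8$ around $z$. So shrinking it toward $z$ by the factor $1-8\delta/d$ avoids $\mathcal B$, up to a null set, and

$$|\mathcal B\cap\mathcal C_z|\le 8m(\delta/d)\,|\mathcal C_z|.\tag{3}$$

Since $p_a$ varies by a factor of at most $e^{2d}\le2$ on a cell, $1-\hat p^a_{zz}\le16m\delta/d$.

We analyze a slightly more general algorithm. For $1\le\ell\le d/(16m\delta)$, replace $\hat p^a$ in Equation 2 by the stochastic matrix $I+\ell(\hat p^a-I)$, and $\delta$ by $\tau=\ell\delta$. The solution $\tilde V_\ell$ is the optimal value function of a Markov decision process on $\mathcal Z$, whose transition matrices we denote by $P^a$. The original algorithm corresponds to $\ell=1$.

### Theoretical analysis

In Propositions 1 and 2, we assume that $d\le\sigma\le\sqrt\tau$. Let $\theta=d/\sigma$ and $\eta=\tau/\sigma$, so that $\sigma\le\eta\le\theta\le1$. We write $\omega(u)$ for any function of the form $Ce^{C|u|/\sigma}$. For $|h|\le4\sigma$, the logarithm of $K(u+h)/K(u)$ is at most $(|h|/\sigma)(|u|/\sigma+2)$ in absolute value. Therefore,

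$$|K(u+h)-K(u)|\le(|h|/\sigma)\,\omega(u)K(u).\tag{4}$$

We compare the model to the *blur chain*, which applies the kernel and nothing else:

$$\Lambda(z,z')=\frac{|\mathcal C_{z'}|K(z'-z)}{N(z)},\qquad N(z)=\int K(\xi(y)-z)\,dy.$$

The states $|y-z|\le\sigma$ show that $N(z)\ge c$. Equation 4 gives $N(z)\le C$ and $\sum_{z'}\Lambda(z,z')\omega(z'-z)\le C$. The drift of the chain is $b(z)=\sum_{z'}\Lambda(z,z')(z'-z)$.

First, we show that each action is a small perturbation of the blur chain, and adds nearly the correct velocity to it.

**Proposition 1.** *For all $z$, $z'$, and $a$,*

$$|P^a(z,z')-\Lambda(z,z')|\le\eta\,\omega(z'-z)\Lambda(z,z'),$$

$$\sum_{z'}P^a(z,z')(z'-z)=\tau f_a(z)+b(z)+O(\tau\theta+\sigma^2).$$

**Proof:** Let $\rho(y)=K(\xi(y)-z)/N(z)$, and let $\rho_a$ be the probability density proportional to $p_a\rho$. Since $|p_a(y)/p_a(z)-1|\le\sigma\omega(y-z)$, we have $|\rho_a-\rho|\le\sigma\omega\rho$. Let $Y\sim\rho_a$ and let $q$ be the density of $F_a(Y)$. By the definition of the model,

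$$P^a(z,z')=\int_{\mathcal C_{z'}}[\rho_a+\ell(q-\rho_a)].$$

The map $F_a$ is a bi-Lipschitz bijection with Jacobian $1+O(\delta)$. So $q(y)=(1+O(\delta))\rho_a(F_a^{-1}(y))$. If $y\notin\mathcal B$, then $y$ and $F_a^{-1}(y)$ are in the same cell. Otherwise, their representative states are within $3d$. Equation 4 gives $|q-\rho_a|\le(\delta+\theta\mathbf 1_{\mathcal B})\omega\rho$. Since $\rho$ is constant on cells, Equation 3 yields

$$\int_{\mathcal C_{z'}}|q-\rho_a|\le(\delta/\sigma)\,\omega(z'-z)\Lambda(z,z').$$

The first claim follows because $\ell\delta/\sigma=\eta$ and $\sigma\le\eta$.

For the second claim, note that $\int(\xi(y)-z)\rho_a=b(z)+O(\sigma^2)$ and

$$\int(\xi(y)-z)(q-\rho_a)=\delta\,\mathbb Ef_a(Y)+\int(\xi(y)-y)(q-\rho_a)=\delta f_a(z)+O(\delta\sigma+\delta\theta).$$

We multiply the last equation by $\ell$ and use $\tau\le\sigma$. ■

The drift $b$ can be much larger than the true displacement $\tau f_a$. Second, we show that it cancels along the paths of the blur chain.

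**Proposition 2.** *Let $Z_t$ be the blur chain with any initial state, and let $b_i$ be a coordinate of $b$. Then for all integers $1\le n\le B$ and all real $\lambda$,*

$$\mathbb E\exp\Big[\lambda\sum_{t=B}^{B+n-1}b_i(Z_t)\Big]\le C\big(1+(\sigma^2B)^{-m/4}\big)\,e^{C\lambda^2d^2B}.$$

**Proof:** We extend periodic functions on $\mathcal Z$ to be constant on cells. Inner products and norms are taken on the torus, with the weights $\pi(z)=|\mathcal C_z|N(z)$. These norms are equivalent to the Lebesgue norms. Double integrals run over $x\in[0,1)^m$ and $y\in\mathbb R^m$. By periodicity, $x$ and $y$ can be exchanged in them. Let $u=\xi(y)-\xi(x)$. Then

$$\langle\varphi,\Lambda\psi\rangle=\iint\varphi(x)\psi(y)K(u).$$

Since the Gaussian is positive definite, $\Lambda$ is self-adjoint with spectrum in $[0,1]$. Its Dirichlet form is

$$\mathcal D(\varphi)=\langle\varphi,(I-\Lambda)\varphi\rangle=\tfrac12\iint(\varphi(x)-\varphi(y))^2K(u).$$

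*The drift.* Let $R(x,y)=u_iK(u)-(y-x)_iK(y-x)$. This function is antisymmetric, and $|R|\le d\,\omega(u)K(u)$ by Equation 4. Its second term integrates to zero in $y$, so $N(x)b_i(x)=\int R(x,y)\,dy$. Hence $|b_i|\le Cd$. Moreover, by the Cauchy–Schwarz inequality,

$$|\langle\varphi^2,b_i\rangle|=\tfrac12\Big|\iint(\varphi(x)^2-\varphi(y)^2)R(x,y)\Big|\le Cd\sqrt{\mathcal D(\varphi)}\,\|\varphi\|.\tag{5}$$

*The tilted operator.* The operator $T=e^{\lambda b_i/2}\Lambda e^{\lambda b_i/2}$ is positive semidefinite, and so

$$\|T\|=\sup_\varphi\frac{\langle\varphi,\Lambda\varphi\rangle}{\langle\varphi,e^{-\lambda b_i}\varphi\rangle}.$$

By Equation 5, the denominator is at least

$$\|\varphi\|^2-\lambda\langle\varphi^2,b_i\rangle\ge\|\varphi\|^2-\mathcal D(\varphi)-C\lambda^2d^2\|\varphi\|^2=\langle\varphi,\Lambda\varphi\rangle-C\lambda^2d^2\|\varphi\|^2.$$

If $|\lambda|d\le1$, it is also at least $c\|\varphi\|^2$, and thus $\|T\|\le e^{C\lambda^2d^2}$. If $|\lambda|d>1$, the same bound follows from $|b_i|\le Cd$.

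*The spreading of the chain.* Let $\varphi_t$ be the density of $Z_t$ on the torus with respect to $\pi$, and let $E_t=\|\varphi_t\|^2$. Since $\varphi_1\le C\sigma^{-m}$, we have $E_1\le C\sigma^{-m}$. Since $\varphi_{t+1}=\Lambda\varphi_t$, we have $E_t-E_{t+1}\ge\mathcal D(\varphi_t)$.

When $|x-y|\le\sigma$, $K(u)\ge c\sigma^{-m}$. So the average of $\|\varphi_t(\cdot+h)-\varphi_t\|^2$ over $|h|\le\sigma$ is at most $C\mathcal D(\varphi_t)$. By the triangle inequality, its average over $|h|\le j\sigma$ is at most $Cj^2\mathcal D(\varphi_t)$, for any integer $j\ge1$. On the other hand, the local average of $\varphi_t$ over balls of radius $j\sigma$ is bounded by $C(1+(j\sigma)^{-m})$ and has integral at most $C$. Therefore, for a large enough $C_1$,

$$E_t\le C_1j^2(E_t-E_{t+1})+w_j/2,\qquad w_j=C_1(1+(j\sigma)^{-m}),$$

and $E_1\le w_1$. While $E_t>w_j$, it decreases by the factor $1-1/(2C_1j^2)$ per step. Since $w_j\le2^mw_{2j}$, it falls from $w_j$ to $w_{2j}$ in $O(j^2)$ steps. Summing over $j=1,2,4,\dots$ gives $E_t\le C(1+(\sigma^2t)^{-m/2})$.

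The expectation in the claim equals

$$\langle\varphi_Be^{\lambda b_i/2},T^{n-1}e^{\lambda b_i/2}\rangle\le C\sqrt{E_B}\,e^{C|\lambda|d}\,\|T\|^{n-1}.$$

The claim follows from $|\lambda|d\le1+\lambda^2d^2$. ■

Finally, we show that no policy changes the law of the path enough to undo this cancellation.

**Proposition 3.** *For any $\sigma$, any problem, and any $d$-net,*

$$\max_{z\in\mathcal Z}|\tilde V_\ell(z)-V^*_\tau(z)|\le C\varepsilon,\qquad \varepsilon=\frac d\sigma+\frac\sigma{\sqrt\tau},$$

*where $V^*_\tau$ is the optimal value function for the same $f_a$ and $r_a$, and step $\tau$.*

**Proof:** Both functions take values in $[0,1]$, so we may assume that $d\le\sigma\le\sqrt\tau$. Let $Z_t\in\mathbb R^m$ follow the model from $z$, where the action $a_t$ is any function of $Z_0,\dots,Z_t$.

By Proposition 1, the $\chi^2$ divergence of $P^a(z,\cdot)$ from $\Lambda(z,\cdot)$ is at most $C\eta^2$, and so is the relative entropy. By the chain rule, the relative entropy of the first $2B$ steps with respect to the blur chain is $\mathrm{KL}\le CB\eta^2$. Let $A$ be the sum in Proposition 2, now along the controlled path. For $\lambda>0$, the entropy inequality gives

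$$\lambda\,\mathbb E|A|\le\mathrm{KL}+\log\mathbb E_{\rm blur}\big[e^{\lambda A}+e^{-\lambda A}\big]\le C\big[B\eta^2+1+(\sigma^2B)^{-1/2}+\lambda^2d^2B\big].$$

We optimize over $\lambda$, use $d\eta=\tau\theta$ and $\sigma^2\le\tau$, and get

$$\mathbb E|A|\le C\theta\big[B\tau+(B\tau)^{1/2}+(B\tau)^{1/4}\big].$$

Summing over the blocks $B=1,2,4,\dots$ and adding $|b(Z_0)|\le Cd$, we obtain $\mathbb E|\sum_{s<t}b(Z_s)|\le C\theta(1+t\tau)$.

Now let $S_t=Z_t-Z_0-\tau\sum_{s<t}f_{a_s}(Z_s)$. By Proposition 1, $S_t$ is the sum of $\sum_{s<t}b(Z_s)$, a term $O(t\tau\theta+t\sigma^2)$, and a martingale whose increments have second moments $O(\sigma^2)$. Thus $\mathbb E|S_t|\le C\varepsilon(1+t\tau)$.

Let $X_{t+1}=X_t+\tau f_{a_t}(X_t)$, with $X_0=z$, be the true trajectory under the same actions. Then $\Delta_t=\mathbb E|Z_t-X_t|$ satisfies

$$\Delta_t\le C\varepsilon(1+t\tau)+\frac\tau2\sum_{s<t}\Delta_s.\tag{6}$$

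The sum $\bar\Delta=\sum_t\tau(1-\tau)^t\Delta_t$ is finite because $\Delta_t=O(t)$. Equation 6 gives $\bar\Delta\le C\varepsilon+\bar\Delta/2$. The reward of the model at time $t$ is $\tau(r_{a_t}(Z_t)+O(\sigma))$. So its expected return is within $C\varepsilon$ of the expected return along $X_t$.

An optimal policy of the model now yields $\tilde V_\ell(z)\le V^*_\tau(z)+C\varepsilon$. An optimal action sequence of the true problem yields the opposite bound. ■

The proof also provides a controller. If we simulate the optimal policy of the model and play its actions in the true system with step $\tau$, the expected loss is $O(\varepsilon)$.

### Tightness

Both terms in Proposition 3 are necessary. Two of our hard problems use constant velocities and the rewards

$$\delta r_a(x)=U(x)-(1-\delta)U(F_a(x)),\qquad U(x)=\tfrac12+\tfrac1{100}\sin(2\pi x_1).\tag{7}$$

These rewards satisfy our assumptions. They telescope, so every policy has the value $U$. Note that $r_a=U-f_{a,1}U'+O(\delta)$, where $U'=\partial U/\partial x_1$, and that $|U'|\ge c$ when $|x_1|\le1/8$.

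**Proposition 4.** *The worst-case error satisfies*

$$c\min\Big\{1,\frac d\sigma+\frac\sigma{\sqrt\delta}\Big\}\le\mathrm{Err}(d,\sigma,\delta)\le C\min\Big\{1,\frac d\sigma+\frac\sigma{\sqrt\delta}\Big\}.$$

*The lower bound holds with uniform sampling, constant velocities, and at most two actions.*

**Proof:** The upper bound is Proposition 3 for $\ell=1$. For the lower bound, choose $g\in[d/4,d/2]$ such that $1/g$ is a power of two. We construct planar nets with separation $g$ and cover radius at most $g/\sqrt2$. When $m>2$, we take their product with a maximal $g$-separated subset of the remaining torus. The product is a $d$-net. Its cells and kernel factorize, so the extra coordinates play no role.

Let $v=\max\{\sigma,g\}^2e^{-g^2/(2\sigma^2)}$, with $v=0$ when $\sigma=0$. On these planar nets, one kernel step has second moment $O(v)$. For $\sigma\ge g$, this is the Gaussian bound $O(\sigma^2)$. For $\sigma<g$, it holds because all other points are at distance at least $g$.

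*The noise of the kernel.* Take the net $(g\mathbb Z)^2$, one action with $f=0$, and $r(x)=\mathrm{dist}(x_1,\mathbb Z)$. Then $V^*_\delta(0)=0$. In the model, the first coordinate is a random walk with symmetric discrete Gaussian steps $W$. For any integer $j\ge1$,

$$\hat r_z\ge\frac{r(z)}2\ge\frac{1-\cos(2\pi jz_1)}{4\pi j}.$$

With $\phi=\mathbb E\cos(2\pi jW)$, it follows that

$$\tilde V(0)\ge\frac1{4\pi j}\sum_{t\ge0}\delta(1-\delta)^t(1-\phi^{t+1})\ge\frac1{4\pi j}\cdot\frac{1-\phi}{1-\phi+\delta}.$$

If $\sigma\le8g$, take $j=1$. The event $|W|=g$ gives $1-\phi\ge cv$. If $\sigma>8g$, take $j=\lceil\sqrt\delta/\sigma\rceil$, so that $\sqrt\delta\le j\sigma\le2$. The event $\sigma/8\le|W|\le\sigma/4$ gives $1-\phi\ge c\delta$. Therefore,

$$\mathrm{Err}\ge c\min\{1,v/\delta\}\ \text{ always},\qquad \mathrm{Err}\ge c\min\{1,\sigma/\sqrt\delta\}\ \text{ if }\sigma>8g.\tag{8}$$

It remains to prove that $\mathrm{Err}\ge c\vartheta$, where $\vartheta=\min\{1,d/\sigma\}$. This suffices because $\vartheta\ge1/4$ when $\sigma\le8g$. By Equation 8, we may assume that $v\le\delta$, and hence $\sigma\le2c_0$.

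*The second net.* Let $M\ge1$ be the smallest power of two such that $Mg\ge4\sigma$. Row $i$ of the net is $(o_i+g\mathbb Z)\times\{ig\}$, where $o_0=0$ and $o_{i+1}=o_i+\beta_ig/2$. The sequence $\beta_i$ has period $2M$. It is 1 for $0\le i<M$ and 0 for $M\le i<2M$. The net has vertical period $4Mg$, which divides 1.

The boundary between rows $i$ and $i+1$ is the graph of

$$h_i(y_1)=(i+\tfrac12)g+\beta_i\big[\tfrac12\,\mathrm{dist}(y_1,o_{i+1}+g\mathbb Z)-g/8\big].$$

All cells have area $g^2$. The net is symmetric about the vertical line through any of its points.

We use the actions $f_\pm=(\frac12,\pm\frac12)$ and the rewards in Equation 7. Both actions move the true state to the right by $s=\delta/2$. We claim that if $Y$ is uniform in the cell of a point $z$ in row $i$, then

$$\mathbb E\,\xi_1(Y+(s,\pm s))-z_1=s\pm\kappa(\beta_i-\beta_{i-1}),\qquad\kappa=\frac s8\Big(1-\frac{2s}g\Big)\ge\frac\delta{32}.\tag{9}$$

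To see this, let $e(y)=\xi_1(y)-y_1$. This function has period $g$ in $y_1$ and integrates to zero on each cell. So the left-hand side equals $s+(\Phi_i-\Phi_{i-1})/g^2$, where

$$\Phi_i=\int_{\rm period}\int_{h_i(y_1)}^{h_i(y_1-s)\pm s}e(y)\,dy_2\,dy_1.$$

Since $h_i$ is $\frac12$-Lipschitz, the inner range lies in the cells of row $i+1$ for the plus sign, and of row $i$ for the minus sign. Let $w$ be the horizontal offset from a point in that row. Then $e=-w$ for $|w|<g/2$, and $h_i=\text{const}\pm\frac12\beta_i\,\mathrm{dist}(w,g\mathbb Z)$. Hence

$$\Phi_i=\mp\frac{\beta_i}2\int_{-g/2}^{g/2}w\,\mathrm{dist}(w-s,g\mathbb Z)\,dw=\pm\beta_i\Big(\frac{g^2s}8-\frac{gs^2}4\Big),$$

which proves Equation 9.

*The effect of the kernel.* Let $Q(z,i)$ be the probability that the kernel moves $z$ to row $i$. By symmetry, the kernel has no horizontal drift. So the horizontal drift of the model is $s\pm\kappa\mu(z)$, where

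$$\mu(z)=\sum_j(-1)^jQ(z,jM).$$

Call $z$ *good* if its height is within $\sigma$ of that of some row $j_0M$. The probability $Q(z,i)$ is proportional to $e^{-(ig-z_2)^2/(2\sigma^2)}$ times a horizontal Gaussian sum. The sum for a row that is shifted relative to $z$ is at most three times that for an aligned row. If $\sigma\ge g$, it is also at least a third of it. If $\sigma<g$, a good state lies in row $j_0M$ itself.

In both cases, a good state has $Q(z,j_0M)\ge c\vartheta$. Since $Mg\ge4\sigma$, the other terms in $\mu(z)$ have relative weight at most $6\sum_{n\ge1}e^{1/2-(4n-1)^2/2}<1/2$. Thus $|\mu(z)|\ge c\vartheta$ at good states.

Under any policy, $Z_t$ is good with probability at least a constant $c_1$ for every $t\ge1$. If $M=1$, all states are good. Otherwise, $g<4\sigma$ and $Mg<8\sigma$, so the kernel step lands at a good state with probability at least $c$. By Equation 3, the counted transition stays there with probability at least $1/2$.

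*The policy.* One step of the model has second moment $O(v+\delta d)$. Its reward is $\delta(U-\frac12U')(z)+O(\delta\sqrt v+\delta d)$, and $\delta\sqrt v\le v+\delta^2$. By Taylor's theorem, the backup of $U$ under the action $\pm$ is

$$U(z)\pm\kappa\mu(z)U'(z)+O(v+\delta d).$$

We choose the favorable sign in each state, start at the origin, and telescope:

$$\tilde V(0)-U(0)\ge\kappa\sum_{t\ge0}(1-\delta)^t\,\mathbb E|\mu(Z_t)U'(Z_t)|-C(v/\delta+d).$$

The first coordinate satisfies $\mathbb E|Z_{t,1}|\le t\delta+C\sqrt{t\delta}$. So for $1\le t\le c/\delta$, with probability at least $c_1/2$, the state $Z_t$ is good and $|Z_{t,1}|\le1/8$. Therefore,

$$\mathrm{Err}\ge c\vartheta-C(v/\delta+d).$$

Finally, $d=\vartheta\max\{d,\sigma\}\le2c_0\vartheta$, and $v/\delta\le C\,\mathrm{Err}$ by Equation 8. For a small enough $c_0$, we get $\mathrm{Err}\ge c\vartheta$. ■

### Cover tree quantization

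The nets in Proposition 4 are designed by an adversary. We now show that, without the kernel, the failure also occurs on typical data.

Let $m=2$ and insert independent uniform states into a cover tree. Let $\mathcal Z$ be the limit of its level at scale $g=2^{-j}$. We need only two properties of the standard insertion procedure. The points of $\mathcal Z$ are at least $g$ apart, and a sample with no earlier sample within distance $g$ belongs to $\mathcal Z$.

Let $\nu_1,\dots,\nu_5$ be the unit normals of a regular pentagon. The problem has the eleven constant velocities $0,\pm\nu_1,\dots,\pm\nu_5$, the rewards in Equation 7, and uniform sampling densities.

**Proposition 5.** *Let $\sigma=0$ and $g\le c_0$. With probability at least $1-e^{-c/g^2}$, for every $\delta\le c_0g$,*

$$\sum_z|\mathcal C_z|\big(\tilde V(z)-V^*_\delta(z)\big)\ge c,$$

*where the sum is over the torus.*

**Proof:** First, we express the error by the gaps

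$$G(z,a)=\frac1\delta\Big[\tilde V(z)-(1-\delta)\sum_{z'}\hat p^a_{zz'}\tilde V(z')\Big]-\hat r^a_z\ \ge0,$$

where actions are identified with their velocities. Translations preserve area, so the weights $|\mathcal C_z|$ are invariant under each $\hat p^a$. Moreover, $\int r_a=\int U$. Hence, for every $a$,

$$\sum_z|\mathcal C_z|G(z,a)=\sum_z|\mathcal C_z|\big(\tilde V(z)-U(z)\big)+O(g).\tag{10}$$

It suffices to find $c/g^2$ cells where $\sum_aG(z,a)\ge c$, because each cell has area at least $cg^2$.

Second, we find many nearly regular pentagons. Place $c/g^2$ disjoint discs of radius $3g$ in the strip $|x_1|\le1/8$, and fix a small absolute constant $\epsilon$. Call a disc with center $x$ *regular* if the first six samples in it are within $\epsilon g$ of $x$ and of the five points $x+1.1g\nu_i$, respectively. These events are independent and have probability $(\epsilon/3)^{12}$. By Hoeffding's inequality, $c/g^2$ discs are regular with the stated probability.

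In a regular disc, the six samples $z,z^1,\dots,z^5$ belong to $\mathcal Z$. Their open $g$-neighborhoods cover the disc of radius $1.6g$ around $x$, because

$$t^2+1.21-2.2t\cos36^\circ<0.93\qquad\text{for }0.5\le t\le1.6.$$

So that disc contains no other point of $\mathcal Z$. The cell of $z$ is then a pentagon within $0.7g$ of $x$. For $\delta\le\epsilon g$, one step from it reaches only the cells of the six samples. The area swept across each side gives

$$(g/\delta)\,\hat p^a_{zz^i}=\alpha\,(a\cdot\nu_i)_++O(\epsilon),$$

where $\alpha>0$ is an absolute constant.

Finally, we bound the gaps in this cell. With $\zeta_i=(1-\delta)(\tilde V(z)-\tilde V(z^i))/g$,

$$G(z,a)-G(z,0)=\sum_{i=1}^5\zeta_i\,(g/\delta)\,\hat p^a_{zz^i}+U'(z)\,a_1+O(g).\tag{11}$$

The six functions $(a\cdot\nu_i)_+$ and $a_1$ are linearly independent on the ten nonzero actions. Indeed, if a combination of them vanishes, adding its values at $\nu_j$ and $-\nu_j$ shows that its first five coefficients are annihilated by the matrix $(|\nu_i\cdot\nu_j|)$. This matrix is circulant. Its eigenvalues are $1+\sqrt5$, $1-\sqrt5/2$ (twice), and $1$ (twice), so all coefficients are zero.

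The least singular value of these six vectors stays above a constant under perturbations of size $O(\epsilon)$. Thus, whatever the $\zeta_i$ are, the right-hand side of Equation 11 has absolute value at least $c|U'(z)|-Cg\ge c$ for some $a$. Since the gaps are nonnegative, $\sum_aG(z,a)\ge c$. ■

### Practical issues

Kveton and Theocharous (2012) set $\sigma$ proportional to $d$. By Proposition 4, every such rule has a constant worst-case error until $d=O(\delta)$. The best rule is

$$\sigma=d^{1/2}\delta^{1/4},$$

and its error vanishes exactly when $d/\sqrt\delta\to0$. In this regime, the kernel should span many cells.

The remaining dependence on $\delta$ arises because the kernel is applied at every step, even though most steps do not leave their cell. The parameter $\ell$ removes most of these self-transitions.

**Proposition 6.** *For $\ell=d/(16m\delta)$ and $\sigma=d^{3/4}$, on every $d$-net,*

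$$\max_{z\in\mathcal Z}|\tilde V_\ell(z)-V^*_\delta(z)|\le Cd^{1/4}.$$

**Proof:** Here $\tau=d/(16m)$, so Proposition 3 gives $|\tilde V_\ell-V^*_\tau|\le Cd^{1/4}$. Capuzzo Dolcetta and Ishii (1984) prove the following. If $f_a$ and $r_a$ are bounded and Lipschitz, and the discount rate exceeds the Lipschitz constant of $f_a$, then $V^*_h$ is uniformly within $C\sqrt h$ of the continuous-time value function. Our discount rate is 1 and the Lipschitz constant is $1/2$. Therefore, $|V^*_\tau-V^*_\delta|\le C\sqrt d$. ■

The table summarizes our results for a small fixed accuracy and a growing horizon $H=1/\delta$.

| Method | Worst-case error when $\delta\le c_0d$ | Representative states |
|---|---|---|
| $\sigma=O(d)$ | $\Theta(1)$ | $\Omega(H^m)$ |
| Best $\sigma$ | $\Theta(\min\{1,d^{1/2}H^{1/4}\})$ | $\Theta(H^{m/2})$ |
| Rescaled counts, $\sigma=d^{3/4}$ | $O(d^{1/4})$ | $O(1)$ |

The bound $1/2$ on the Lipschitz constant of $f_a$ is not needed for the convergence in Proposition 3. For a general constant $L$, the analogue of Equation 6 gives $\Delta_t\le C\varepsilon e^{(L+1)t\tau}$, where the constants now depend on $L$. The expected rewards at time $t$ differ by at most $\min\{1,\Delta_t\}\le\Delta_t^{1/(2L+2)}$. So the proposition holds with $\varepsilon^{1/(2L+2)}$ in place of $\varepsilon$.

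## Conclusions

We determine the worst-case large-sample error of kernel-based RL on representative states when the cells are larger than one step. The kernel matters even with unlimited data, because it stops the planner from exploiting the shapes of the cells. The right bandwidth reduces the required number of states to its square root, and rescaling the counts removes its dependence on the horizon.

Several questions remain open. We do not give finite-sample rates, and we do not analyze the greedy feedback policy or the soft counts that Kveton and Theocharous (2012) use in their experiments. Proposition 5 covers typical cover trees only for $\sigma=0$. We expect the same failure at every fixed ratio $\sigma/d$, but prove it only for worst-case nets.
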